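\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\Rset}{\mathbb R}
\newcommand{\sC}{{\mathscr C}}
\newcommand{\sE}{{\mathscr E}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\sM}{{\mathscr M}}
\newcommand{\sR}{{\mathscr R}}
\newcommand{\sX}{{\mathscr X}}
\newcommand{\sfL}{{\mathsf L}}
\newcommand{\hh}{{\mathsf h}}
\newcommand{\ex}{{\mathsf g}}
\newcommand{\ldef}{{\sfL_{\mathrm{def}}}}
\newcommand{\Hall}{\sH_{\mathrm{all}}}

\title{$\sH$-Consistency of Realizable Loss Functions for Learning to Defer:\\
A Counterexample and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

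\begin{abstract}
We revisit the $\sH$-consistency bounds of \citet{MMZ24} for their
realizable surrogate losses for learning to defer. Their main theorem,
which covers the logistic and generalized cross-entropy members of the
family, cannot be proved as stated because it is false. With one input and
two labels, an exact minimizer of the surrogate can make a suboptimal
decision. In particular, the loss of \citet{Moz23} is not
Bayes-consistent. We prove two corrected versions, both with the original
assumptions and constants. The first keeps the loss and adds one term to
the bound, with an optimal coefficient. The second keeps the bound and
replaces one sum in the loss by a maximum. Both follow from a single
derivative estimate. The companion theorem, for the mean absolute error and
general costs, is true, and we prove it at full strength in a few lines.
\end{abstract}

\section{Introduction}
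\label{sec:intro}

A classifier that has access to an expert, such as a clinician or a larger
model, must decide on each input whether to answer or to pass the input on.
\emph{Learning to defer} (L2D) is the problem of learning the classifier
and this decision together. Its target loss is discontinuous, so training
uses a surrogate, and one asks what a small surrogate error guarantees.

\citet{Moz23} designed a surrogate that is realizable $\sH$-consistent and
left open whether it is Bayes-consistent. \citet{MMZ24} placed it in a
family $\sfL^+_q$, $q \in [0,1]$, as the member $q = 0$. Their main theorem
asserts a square-root $\sH$-consistency bound for every $q < 1$ when the
cost is the expert's classification error, and hence a positive answer. A
companion theorem asserts a linear bound for $q = 1$ and any cost. The
proofs treat $q = 0$, $0 < q < 1$ and $q = 1$ in three separate
computations.

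Our aim is a simpler proof. For the main theorem as stated, this aim cannot
be met. Take one input, two labels with probabilities $(0.6, 0.4)$, and an
expert who answers $1$. Let $s_1, s_2, s_3$ be the softmax probabilities of
the two labels and of deferral. The expected loss for $q = 0$ is
\begin{equation}
\label{eq:example}
-0.6 \log(s_1 + s_3) - 0.4 \log s_2 .
\end{equation}
It is minimized at $s = (0.3, 0.4, 0.3)$. This vector predicts label $2$
and has error $0.6$, whereas the Bayes error is $0.4$. The right answer
loses because its mass is split between two actions that both produce it.

Adding up the mass of these two actions is also the key to a short analysis
(Section~\ref{sec:derivation}). After treating realizable $\sH$-consistency
(Section~\ref{sec:realizable}), we use it in Section~\ref{sec:bounds} to
extend the counterexample to every $q < 1$ and every number of labels
(Theorem~\ref{thm:false}), to identify the term missing from the bound, and
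to recover the bound unchanged for a modified loss
(Theorem~\ref{thm:main}). There we also reprove the companion theorem
(Theorem~\ref{thm:mae}). Section~\ref{sec:bayes} gives the consequences for
Bayes-consistency, and Section~\ref{sec:relation} marks the limits of the
corrections. Earlier work is reviewed in Section~\ref{sec:related}, and
notation is fixed in Section~\ref{sec:pre}. The proofs use no result of the
papers we cite.

\section{Related work}
\label{sec:related}

Joint training of a predictor and a rejector was studied by
\citet{Cortes16}, and deferral to an expert by \citet{Madras18}.
Bayes-consistent surrogates for L2D were given by \citet{MS20} and
\citet{VN22}. \citet{Moz23} proved the realizable $\sH$-consistency of
their loss by scaling up a perfect hypothesis, and \citet{MMZ24} extended
that argument to their family. Our proof of Theorem~\ref{thm:realizable} is
the same argument. \citet{MMZ25} extended the linear bound for $q = 1$ to
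several experts, and they describe the question of \citet{Moz23} as
resolved. We know of no earlier counterexample.

$\sH$-consistency bounds were introduced by \citet{Awasthi22}. In standard
classification with $n$ labels, \citet{MMZ23} obtained the bound
$\sqrt{2 n^q t}$ by moving softmax mass between two labels. That idea, and
the form of the constant, are theirs. Our Lemma~\ref{lem:transfer}
integrates a bound on the derivative along the move, as in the calculus
proof of Pinsker's inequality, and so does not need the optimal move.

The reading of the softmax as a randomized decision appears in
\citet{Moz23} and, for routing, in \citet{Tsiourvas25}.
\citet{Montreuil26} write the loss for $q = 1$ as one minus the mass of the
correct actions and study the effect on gradients of its seeing only that
total. \citet{LiuRegol26} prove linear bounds for rounding a randomized
router to its most likely action. Our proof of Theorem~\ref{thm:mae}
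applies this familiar viewpoint. Finally, scoring only the best of several
acceptable answers is the minimal loss of \citet{Lv20} in partial-label
learning. \citet{LiuCao26} use such a selection among correct experts, while
keeping a separate term for the true label.

\section{Preliminaries}
\label{sec:pre}

We use the setting of \citet{MMZ24}.

\subsection{Learning to defer: problem setup}

Examples $(x,y)$ are drawn from a distribution on $\sX \times [n]$, where
$n \geq 2$. A hypothesis $h \colon \sX \times [n+1] \to \Rset$ scores the
$n$ labels and the deferral action $n+1$. It selects an action $\hh(x)$ of
highest score, under a fixed rule for ties. For a cost $c(x,y) \in [0,1]$,
the deferral loss is
\[
\ldef(h,x,y) = 1_{\hh(x) \neq y} 1_{\hh(x) \in [n]}
  + c(x,y) 1_{\hh(x) = n+1}.
\]
The main example is the error $c(x,y) = 1_{\ex(x) \neq y}$ of an expert
$\ex \colon \sX \to [n]$. When $h$ and $x$ are understood, we write
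\[
p_y = \mathbb P(y \mid x), \qquad
s_k = \frac{e^{h(x,k)}}{\sum_{j=1}^{n+1} e^{h(x,j)}}, \qquad
g = \ex(x).
\]
The largest entry of $s$ is $s_{\hh(x)}$, so $s_{\hh(x)} \geq 1/(n+1)$.

\subsection{Consistency guarantees}

For a loss $\sfL$ and a hypothesis set $\sH$, let
$\sC_\sfL(h,x) = \E_{y \mid x}[\sfL(h,x,y)]$ and
$\sE_\sfL(h) = \E_x[\sC_\sfL(h,x)]$. Their infima over $h \in \sH$ are
$\sC^*_\sfL(x)$ and $\sE^*_\sfL(\sH)$. The \emph{conditional regret} is
$\Delta\sC_\sfL(h,x) = \sC_\sfL(h,x) - \sC^*_\sfL(x)$, and the
\emph{minimizability gap} is
$\sM_\sfL(\sH) = \sE^*_\sfL(\sH) - \E_x[\sC^*_\sfL(x)]$. By these
definitions,
\[
\sR_\sfL(h) := \sE_\sfL(h) - \sE^*_\sfL(\sH) + \sM_\sfL(\sH)
  = \E_x[\Delta\sC_\sfL(h,x)].
\]
An \emph{$\sH$-consistency bound} is an inequality
$\sR_\ldef(h) \leq \Gamma(\sR_\sfL(h))$ for all $h \in \sH$ and all
distributions, where $\Gamma$ is concave and non-decreasing and
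$\Gamma(0) = 0$. The loss $\sfL$ is \emph{Bayes-consistent} if, over the
set $\Hall$ of all measurable hypotheses, every minimizing sequence for
$\sE_\sfL$ is a minimizing sequence for $\sE_\ldef$. It is \emph{realizable
$\sH$-consistent} \citep{LS13} if every minimizer of $\sE_\sfL$ over $\sH$
has zero deferral loss whenever some member of $\sH$ does.

The set $\sH$ is \emph{symmetric} if, at each $x$, its score vectors are
exactly the vectors $(f_1(x), \ldots, f_{n+1}(x))$ with the $f_k$ chosen
freely from one family of functions. It is \emph{complete} if each score
$h(x,y)$ ranges over $\Rset$. Together these conditions say that every
vector in $\Rset^{n+1}$ is a score vector at $x$. Thus $s$ ranges over all
probability vectors with positive entries.

\subsection{Existing surrogate losses}

Let $\Psi \colon (0,1] \to \Rset_+$ be non-increasing, and let $\oplus$
stand for either the sum or the maximum. Define
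\begin{equation}
\label{eq:loss}
\sfL^\oplus_\Psi(h,x,y)
  = c(x,y)\, \Psi(s_y) + (1 - c(x,y))\, \Psi(s_y \oplus s_{n+1}).
\end{equation}
The loss $\sfL_{\mathrm{RL2D}}$ of \citet{MMZ24} is $\sfL^+_\Psi$. The loss
$\sfL^{\max}_\Psi$ is our modification. It stays close to their derivation,
which passes through a maximum of two margins before moving to a sum. We
write $\sfL^\oplus_q$ when $\Psi = \Psi_q$, where
\[
\Psi_0(t) = -\log t, \qquad
\Psi_q(t) = \frac{1 - t^q}{q} \quad (0 < q \leq 1).
\]
In all cases $\Psi_q'(t) = -t^{q-1}$. For $c(x,y) = 1_{\ex(x) \neq y}$, the
loss of \citet{Moz23} is $2\sfL^+_0$.

The main theorem of \citet{MMZ24}, the first theorem of their Section~4.3,
asserts that if $\sH$ is symmetric and complete,
$c(x,y) = 1_{\ex(x) \neq y}$ and $q \in [0,1)$, then, for all $h \in \sH$
and all distributions,
\begin{equation}
\label{eq:claim}
\sR_\ldef(h) \leq \Gamma_q\bigl(\sR_{\sfL^+_q}(h)\bigr),
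\qquad \text{where } \Gamma_q(t) = \sqrt{2 (n+1)^q\, t}.
\end{equation}

\section{Guarantees for the surrogate losses}
\label{sec:sur}

We first reduce the problem to one without deferral, and then take up the
three guarantees in turn.

\subsection{Reduction to standard classification}
\label{sec:derivation}

Let $\sH$ be symmetric and complete, let $c(x,y) = 1_{\ex(x) \neq y}$, and
fix $x$. Deferring has the same effect as predicting $g$. The label that
the system finally outputs is therefore $b = \hh(x)$ if $\hh(x) \in [n]$,
and $b = g$ otherwise. We have $\ldef(h,x,y) = 1_{b \neq y}$, and every
label is output by some hypothesis, so
\begin{equation}
\label{eq:target}
\Delta\sC_\ldef(h,x) = \max_{y \in [n]} p_y - p_b.
\end{equation}
Merge the same two actions in $s$. The \emph{pooled vector} $r$ is defined
by
\[
r_g = s_g \oplus s_{n+1}, \qquad
r_y = s_y \quad (y \in [n],\ y \neq g).
\]
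It lies in $D = \{r \in (0,1]^n : \sum_y r_y \leq 1\}$, and \eqref{eq:loss}
becomes $\sfL^\oplus_q(h,x,y) = \Psi_q(r_y)$. Consequently,
\begin{equation}
\label{eq:surrogate}
\Delta\sC_{\sfL^\oplus_q}(h,x) = F(r) - \inf_D F,
\qquad \text{where } F(r) = \sum_{y=1}^n p_y \Psi_q(r_y).
\end{equation}
To see that hypotheses in $\sH$ approach $\inf_D F$, take $r' \in D$ and
$\theta \in (0,1)$. The softmax vector
$(\theta r',\, 1 - \theta \sum_y r'_y)$ is attained in $\sH$, and its
pooled vector is at least $\theta r'$ in each coordinate. Its conditional
error is thus at most $F(\theta r')$, which tends to $F(r')$ as
$\theta \to 1$.

\subsection{Realizable $\sH$-consistency}
\label{sec:realizable}

Passing from the sum to the maximum preserves the property for which the
family was designed.

\begin{theorem}
\label{thm:realizable}
Let $\sH$ be closed under multiplication by scalars, and let
$\Psi(2/3) > 0$ and $\lim_{t \to 1} \Psi(t) = 0$. Suppose that some
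$h^* \in \sH$ has $\sE_\ldef(h^*) = 0$ and, almost surely, a unique highest
score. Then, for any cost and either choice of $\oplus$,
\[
\sE^*_{\sfL^\oplus_\Psi}(\sH) = 0
\qquad \text{and} \qquad
\sE_\ldef(h) \leq \frac{\sE_{\sfL^\oplus_\Psi}(h)}{\Psi(2/3)}
\quad \text{for all } h \in \sH.
\]
In particular, every minimizer of the surrogate has zero deferral loss.
\end{theorem}

The proof is in Appendix~\ref{app:realizable}. \citet{MMZ24} do not state
the condition on ties, but their proof uses it. The appendix shows that it
cannot be dropped.

\subsection{$\sH$-consistency bounds}
\label{sec:bounds}

We begin with the negative result.

\begin{theorem}
\label{thm:false}
Let $\sH$ be symmetric and complete, let $c(x,y) = 1_{\ex(x) \neq y}$ for
any expert $\ex$, and let $q \in [0,1)$. There exist a distribution and
$h \in \sH$ with $\sR_{\sfL^+_q}(h) = 0$ and $\sR_\ldef(h) > 0$. Hence
\eqref{eq:claim} is false, and it remains false if $\Gamma_q$ is replaced
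by any function that vanishes at $0$.
\end{theorem}

The proof, in Appendix~\ref{app:false}, generalizes \eqref{eq:example}. The
highest score of $h$ is unique, so the rule for ties plays no role.

The gap in the original proof is at the end of Appendices~B.3 and~B.4 of
the arXiv version of \citet{MMZ24}. There, the case in which the expert
predicts the most likely label is treated by analogy with the opposite
case. For $q = 0$, the opposite case uses $(z + v')/(z + v) \geq v'/v$,
where $z > 0$ and $v, v'$ are the exponentiated deferral scores before and
after a perturbation. This holds only if $v' \leq v$, whereas the case
treated by analogy needs the deferral score to rise. The step for $q > 0$
has the same restriction.

The next theorem shows that a split vote is the only obstruction. Let
\[
S_h = \Bigl\{ x :\ p_g > \max_{y \neq g} p_y, \quad
  \hh(x) \notin \{g, n+1\}, \quad s_g + s_{n+1} > s_{\hh(x)} \Bigr\}.
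\]
On $S_h$, the expert's answer is the best one, and it would have won had its
two actions been counted together.

\begin{theorem}
\label{thm:main}
Let $\sH$ be symmetric and complete, let $c(x,y) = 1_{\ex(x) \neq y}$, and
let $q \in [0,1)$. With $\Gamma_q(t) = \sqrt{2(n+1)^q\, t}$, every
$h \in \sH$ and every distribution satisfy
\begin{align}
\sR_\ldef(h) &\leq \Gamma_q\bigl(\sR_{\sfL^+_q}(h)\bigr)
  + (1 - 2^{q-1})\, \mathbb P\bigl(x \in S_h,\ y = \ex(x)\bigr),
  \label{eq:sum}\\
\sR_\ldef(h) &\leq \Gamma_q\bigl(\sR_{\sfL^{\max}_q}(h)\bigr).
  \label{eq:max}
\end{align}
The coefficient $1 - 2^{q-1}$ cannot be lowered, even if $\Gamma_q$ is
replaced by another function that vanishes at $0$.
\end{theorem}

In particular, \eqref{eq:claim} does hold for every $h$ with
$\mathbb P(S_h) = 0$. The proof is in Appendices~\ref{app:lemma}
and~\ref{app:main}. It moves pooled mass from the output label to the most
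likely label and bounds the rate at which $F$ falls. One computation covers
all $q \in [0,1)$ and both losses. It dispenses with the score swap, the
two optimizations, Pinsker's inequality and the Taylor expansion of the
original argument.

The additional term disappears as $q \to 1$. At $q = 1$ we have the
companion theorem, exactly as stated in Section~4.3 of \citet{MMZ24}.

\begin{theorem}[\citealp{MMZ24}]
\label{thm:mae}
Let $\sH$ be symmetric and complete, and let $c$ be any cost with values in
$[0,1]$. Every $h \in \sH$ and every distribution satisfy
\[
\sR_\ldef(h) \leq (n+1)\, \sR_{\sfL^+_1}(h).
\]
\end{theorem}

The proof, in Appendix~\ref{app:mae}, has no cases and no auxiliary
hypotheses. The surrogate is the expected deferral loss of an action drawn
from $s$, and that action equals $\hh(x)$ with probability at least
$1/(n+1)$.

\subsection{Excess error bounds and Bayes-consistency}
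\label{sec:bayes}

For $\sH = \Hall$, all the losses $\ldef$ and $\sfL^\oplus_q$ have zero
minimizability gap. Indeed, enumerate $\mathbb Q^{n+1}$ and assign to each
$x$ the first score vector whose conditional regret is below $\epsilon$.
This defines a measurable hypothesis. Thus $\sR_\sfL(h)$ is the excess
error $\sE_\sfL(h) - \sE^*_\sfL(\Hall)$, and Theorems~\ref{thm:false},
\ref{thm:main} and~\ref{thm:mae} give the following.

\begin{corollary}
\label{cor:bayes}
The loss $\sfL^+_1$ is Bayes-consistent for every cost. For
$c(x,y) = 1_{\ex(x) \neq y}$ and $q \in [0,1)$, the loss $\sfL^{\max}_q$ is
Bayes-consistent and $\sfL^+_q$ is not. The latter satisfies, for all
$h \in \Hall$,
\[
1 - \sE_\ldef(h) \geq 2^{q-1} \bigl(1 - \sE^*_\ldef(\Hall)\bigr)
  - \Gamma_q\bigl(\sE_{\sfL^+_q}(h) - \sE^*_{\sfL^+_q}(\Hall)\bigr).
\]
\end{corollary}

The last inequality follows from \eqref{eq:sum}, since the probability
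there is at most $\E_x[\max_y p_y] = 1 - \sE^*_\ldef(\Hall)$.

The question of whether the loss of \citet{Moz23} is Bayes-consistent thus
has a negative answer. The broader conclusion of \citet{MMZ24}, that one
surrogate can have all three guarantees, stands, subject to the condition
on ties in Theorem~\ref{thm:realizable}. It holds for their loss
$\sfL^+_1$ and, when the cost is the expert's error, for each
$\sfL^{\max}_q$ with $q < 1$.

\section{Relationship between the loss, the prediction rule and the cost}
\label{sec:relation}

One might hope to keep $\sfL^+_q$, $q < 1$, and change the prediction rule
instead. No fixed rule that sees only the scores works for all experts. Let
$n = 3$ and $s = (0.4, 0.3, 0.1, 0.2)$. The pooled vector is
$(0.4, 0.5, 0.1)$ if $g = 2$ and $(0.4, 0.3, 0.3)$ if $g = 3$. In both
cases $s$ minimizes the surrogate for $p_y \propto r_y^{1-q}$, by
\eqref{eq:tangent} in Appendix~\ref{app:false}. The optimal actions are $2$
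and deferral in the first case, and $1$ alone in the second.

The assumption on the cost in \eqref{eq:max} cannot be dropped either. Let
$q = 0$, $n = 2$, $p = (\frac12, \frac12)$ and $c \equiv \frac25$, so that
deferral is the only optimal action. This cost also describes an expert
with side information who errs with probability $\frac25$ on each label.
Under $\sfL^{\max}_0$, a hypothesis that defers has conditional error at
least the entropy of $(\frac15, \frac15, \frac35)$, which exceeds $0.95$.
Letting $s \to (\frac12, \frac12, 0)$ gives $\log 2 < 0.7$, so
near-minimizers do not defer. Under $\sfL^+_0$, the conditional error is
\[
-\frac12 \sum_{y=1}^{2}
  \Bigl[\frac25 \log s_y + \frac35 \log(1 - s_y)\Bigr].
\]
Its only minimizer is $s = (\frac25, \frac25, \frac15)$, which does not
defer. For such an expert, therefore, \emph{every} minimizer of the loss of
\citet{Moz23} is suboptimal.

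\section{Conclusion}

When the cost is the expert's error, the realizable surrogates are ordinary
classification losses applied to a pooled vector. This observation refutes
the square-root bound of \citet{MMZ24}, and together with one derivative
estimate it proves two corrected bounds with the same constants. Their
linear bound for general costs is correct and follows from linearity. Our
results are statistical only. The loss $\sfL^{\max}_q$ is neither smooth
nor convex, and we have not tested it in training.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2022)]{Awasthi22}
P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong.
$H$-consistency bounds for surrogate loss minimizers.
In \emph{ICML}, 2022.

\bibitem[Cortes et~al.(2016)]{Cortes16}
C.~Cortes, G.~DeSalvo, and M.~Mohri.
Learning with rejection. In \emph{ALT}, 2016.

\bibitem[Liu et~al.(2026a)]{LiuCao26}
S.~Liu, Y.~Cao, L.~Feng, B.~An, and L.~Ong.
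When more experts hurt: Underfitting in multi-expert learning to defer.
arXiv:2602.17144, 2026.

\bibitem[Liu et~al.(2026b)]{LiuRegol26}
S.~X. Liu, F.~Regol, A.~Valkanas, P.~Rebeschini, and M.~Coates.
Bayes-consistent losses for adaptive inference in classification.
arXiv:2610.39709, 2026.

\bibitem[Long and Servedio(2013)]{LS13}
P.~Long and R.~Servedio.
Consistency versus realizable $H$-consistency for multiclass
classification. In \emph{ICML}, 2013.

\bibitem[Lv et~al.(2020)]{Lv20}
J.~Lv, M.~Xu, L.~Feng, G.~Niu, X.~Geng, and M.~Sugiyama.
Progressive identification of true labels for partial-label learning.
In \emph{ICML}, 2020. arXiv:2002.08053.

\bibitem[Madras et~al.(2018)]{Madras18}
D.~Madras, T.~Pitassi, and R.~Zemel.
Predict responsibly: Improving fairness and accuracy by learning to defer.
In \emph{NeurIPS}, 2018.

\bibitem[Mao et~al.(2023)]{MMZ23}
A.~Mao, M.~Mohri, and Y.~Zhong.
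Cross-entropy loss functions: Theoretical analysis and applications.
In \emph{ICML}, 2023. arXiv:2304.07288.

\bibitem[Mao et~al.(2024)]{MMZ24}
A.~Mao, M.~Mohri, and Y.~Zhong.
Realizable $H$-consistent and Bayes-consistent loss functions for learning
to defer. In \emph{NeurIPS}, 2024. arXiv:2407.13732.

\bibitem[Mao et~al.(2025)]{MMZ25}
A.~Mao, M.~Mohri, and Y.~Zhong.
Mastering multiple-expert routing: Realizable $H$-consistency and strong
guarantees for learning to defer. In \emph{ICML}, 2025. arXiv:2506.20650.

\bibitem[Montreuil et~al.(2026)]{Montreuil26}
Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi.
Beyond augmented-action surrogates for multi-expert learning-to-defer.
arXiv:2604.09414, 2026.

\bibitem[Mozannar and Sontag(2020)]{MS20}
H.~Mozannar and D.~Sontag.
Consistent estimators for learning to defer to an expert.
In \emph{ICML}, 2020.

\bibitem[Mozannar et~al.(2023)]{Moz23}
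H.~Mozannar, H.~Lang, D.~Wei, P.~Sattigeri, S.~Das, and D.~Sontag.
Who should predict? Exact algorithms for learning to defer to humans.
In \emph{AISTATS}, 2023. arXiv:2301.06197.

\bibitem[Tsiourvas et~al.(2025)]{Tsiourvas25}
A.~Tsiourvas, W.~Sun, and G.~Perakis.
Causal LLM routing: End-to-end regret minimization from observational data.
arXiv:2505.16037, 2025.

\bibitem[Verma and Nalisnick(2022)]{VN22}
R.~Verma and E.~Nalisnick.
Calibrated learning to defer with one-vs-all classifiers.
In \emph{ICML}, 2022.

\end{thebibliography}

\appendix

\section{Proof of realizable $\sH$-consistency}
\label{app:realizable}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Write $k = \hh(x)$ and $c = c(x,y)$, so that
$\ldef = c\, 1_{k \neq y} + (1-c)\, 1_{k \notin \{y, n+1\}}$. Since $s_k$
is the largest entry of $s$, we have $s_y \leq 1/2$ if $k \neq y$, and
$s_y \oplus s_{n+1} \leq 2/3$ if $k \notin \{y, n+1\}$. Hence
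$\sfL^\oplus_\Psi \geq \Psi(2/3)\, \ldef$, which gives the second claim.

For the first claim, let $k = \hh^*(x)$ and let $s$ be the softmax vector
of $\alpha h^*$, with $\alpha > 0$. Almost surely, either $k = y$, or
$k = n+1$ and $c = 0$. In both cases,
\[
\sfL^\oplus_\Psi(\alpha h^*, x, y) \leq \Psi(s_k)
  \leq \Psi\bigl(1/(n+1)\bigr).
\]
The highest score is unique, so $s_k \to 1$ as $\alpha \to \infty$.
Dominated convergence gives $\sE_{\sfL^\oplus_\Psi}(\alpha h^*) \to 0$.
\end{proof}

To see that ties must be excluded, let $n = 2$, $y \equiv 1$ and
$c(x,1) = 1$, and break ties toward the smallest index. Let $x = 1$ with
probability $2/3$ and $x = -1$ otherwise, and let $\sH$ consist of the
score vectors $(\alpha x, 0, 0)$, $\alpha \in \Rset$. The choice
$\alpha = 0$ has zero deferral loss. The surrogate error for $q = 0$ is
$\frac23 \log(1 + 2e^{-\alpha}) + \frac13 \log(1 + 2e^{\alpha})$, which is
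convex, coercive and has negative derivative at $0$. Its minimizer has
$\alpha > 0$ and errs at $x = -1$.

\section{Proof of $\sH$-consistency bounds}

\subsection{Auxiliary lemma}
\label{app:lemma}

\begin{lemma}
\label{lem:transfer}
Let $q \in [0,1)$, $\lambda \geq 1$ and $r \in D$, and let $F$ be as in
\eqref{eq:surrogate}. If the labels $a, b$ satisfy $r_a \leq \lambda r_b$,
then
\[
\lambda^{q-1} p_a - p_b
  \leq \sqrt{2\, r_b^{-q} \bigl(F(r) - \inf\nolimits_D F\bigr)}.
\]
\end{lemma}

\begin{proof}
Put $w = \lambda^{q-1} p_a \leq p_a$ and $\delta = w - p_b \leq 1$. We may
assume that $\delta > 0$. Then $a \neq b$, so $w + p_b \leq 1$. For
$0 \leq t < \delta$, let $r(t) \in D$ be obtained from $r$ by moving the
mass $t r_b$ from $b$ to $a$. Since $r_a + t r_b \leq \lambda r_b (1+t)$
and $-1 \leq q - 1 < 0$,
\begin{align*}
-\frac{d}{dt} F(r(t))
&= r_b \bigl[ p_a (r_a + t r_b)^{q-1} - p_b (r_b - t r_b)^{q-1} \bigr]
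 \geq r_b^q \bigl[ w (1+t)^{q-1} - p_b (1-t)^{q-1} \bigr] \\
&\geq r_b^q \Bigl[ \frac{w}{1+t} - \frac{p_b}{1-t} \Bigr]
 = r_b^q\, \frac{\delta - (w + p_b)\, t}{1 - t^2}
 \geq r_b^q (\delta - t).
\end{align*}
Integrating over $[0, \delta)$ gives
$F(r) - \inf_D F \geq r_b^q \delta^2 / 2$.
\end{proof}

\subsection{$\Psi(t) = 1 - t$}
\label{app:mae}

\begin{proof}[Proof of Theorem~\ref{thm:mae}]
Fix $x$. Put $p_{n+1} = 1 - \E_{y \mid x}[c(x,y)]$ and
$p^* = \max_{k \in [n+1]} p_k$. Since
$\sfL^+_1(h,x,y) = 1 - s_y - (1 - c(x,y))\, s_{n+1}$, the two conditional
errors are
\[
\sC_\ldef(h,x) = 1 - p_{\hh(x)}
\qquad \text{and} \qquad
\sC_{\sfL^+_1}(h,x) = 1 - \sum_{k=1}^{n+1} s_k p_k.
\]
As $s$ ranges over all positive probability vectors, both have infimum
$1 - p^*$. Therefore
\[
\Delta\sC_{\sfL^+_1}(h,x) = \sum_{k=1}^{n+1} s_k (p^* - p_k)
  \geq s_{\hh(x)} \bigl(p^* - p_{\hh(x)}\bigr)
  \geq \frac{\Delta\sC_\ldef(h,x)}{n+1}.
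\]
Take the expectation over $x$.
\end{proof}

\subsection{$\Psi(t) = -\log t$ and $\Psi(t) = \frac1q (1 - t^q)$}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$, and let $b$ and $r$ be as in Section~\ref{sec:derivation}. Then
$r_b \geq s_{\hh(x)}$, so $r_b$ is at least $1/(n+1)$ and at least every
entry of $s$. Let $a$ be a most likely label, different from $g$ if
possible. Put $\lambda = 1$ if $r_a \leq r_b$, and $\lambda = 2$ otherwise.
Since $r_a$ is an entry of $s$ or a sum of two entries,
$r_a \leq \lambda r_b$. Lemma~\ref{lem:transfer}, with \eqref{eq:target}
and \eqref{eq:surrogate}, gives
\[
\Delta\sC_\ldef(h,x) = p_a - p_b
  \leq \Gamma_q\bigl(\Delta\sC_{\sfL^\oplus_q}(h,x)\bigr)
  + (1 - \lambda^{q-1})\, p_a.
\]
The last term is zero unless $r_a > r_b$. In that case $r_a$ is not an
entry of $s$, so $\oplus$ is the sum and $a = g \neq b$. By the choice of
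$a$, this means that $x \in S_h$, and the term equals
$(1 - 2^{q-1})\, p_g$. Taking expectations and applying Jensen's inequality
to the concave function $\Gamma_q$ proves \eqref{eq:sum} and
\eqref{eq:max}. The optimality of the coefficient is shown in
Appendix~\ref{app:false}.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}
\label{app:false}

\begin{proof}
Let $r$ be any positive probability vector on $[n]$, and let
$p_y = r_y^{1-q}/Z$ with $Z = \sum_y r_y^{1-q}$. Then $r$ minimizes $F$ on
$D$. Indeed, $\Psi_q$ is convex, so every $r' \in D$ satisfies
\begin{equation}
\label{eq:tangent}
F(r') - F(r) \geq -\sum_y p_y\, r_y^{q-1} (r'_y - r_y)
  = \frac{1 - \sum_y r'_y}{Z} \geq 0.
\end{equation}
Now fix an input $x$, a label $b \neq g$ and $\beta \in (1,2)$. Choose
$h \in \sH$ with $h(x,b) = \log \beta$ and all other scores at $x$ equal to
$0$. Then $\hh(x) = b$. The pooled vector for the sum is a probability
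vector with $r_g = 2/(n+\beta)$, $r_b = \beta/(n+\beta)$ and all other
entries equal to $1/(n+\beta)$. Concentrate the distribution on $x$, with
$p_y = r_y^{1-q}/Z$. By \eqref{eq:surrogate} and \eqref{eq:tangent},
$\sR_{\sfL^+_q}(h) = 0$. By \eqref{eq:target},
\[
\sR_\ldef(h) = p_g - p_b = \bigl(1 - (\beta/2)^{1-q}\bigr)\, p_g > 0.
\qedhere
\]
\end{proof}

In this example $x \in S_h$, so the probability in \eqref{eq:sum} equals
$p_g$. Any valid coefficient in \eqref{eq:sum} is therefore at least
$1 - (\beta/2)^{1-q}$, which tends to $1 - 2^{q-1}$ as $\beta \downarrow 1$.
This proves the last assertion of Theorem~\ref{thm:main}.

\end{document}
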